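# A Sharp Threshold for Adaptive Covariance Selection in a Balanced Linear Mixed-Effects Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive model selection estimates the penalty of an information criterion, with the aim of matching the best fixed penalty in Kullback-Leibler risk. We determine when this is possible in a balanced Gaussian mixed model with known mean and error variance. There are $m\ge4$ clusters and $N$ independent blocks of $q\ge2$ random effects with bounded covariance, and each effect is measured $s$ times. Each block is fitted by maximum likelihood with a diagonal or an unstructured covariance, and $m$ and $q$ are fixed. If $q\le m$, an estimated penalty is asymptotically optimal as $N\to\infty$. If $q>m$, the smallest worst-case risk ratio among all data-driven penalties is of order $\log s$, as $N\to\infty$ and then $s\to\infty$. This order is already attained by ignoring the data. Among all selection procedures the exact order is $\log s/\log\log s$, and a leave-two-out rule attains it. The lower bounds rest on priors that weight covariance ranks differently but give the data exactly the same distribution.

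**Keywords:** Adaptive penalty; generalized degrees of freedom; linear mixed-effects models; lower bound; nonidentifiability

## 1 Introduction

A recurring decision in fitting linear mixed-effects models (LMMs) is whether to let a group of random effects be correlated. It is usually made by minimizing

$$-\ell_M+\lambda k_M \tag{1}$$

over candidate models $M$, where $\ell_M$ is the maximized log-likelihood and $k_M$ counts parameters. Akaike (1973) takes $\lambda=1$, and Schwarz (1978) takes half the logarithm of the sample size. Müller, Scealy and Welsh (2013) review such criteria for LMMs, and Greven and Kneib (2010) describe their bias in selecting random effects.

No single $\lambda$ suits every true model. Shen and Ye (2002) therefore estimate it through the generalized degrees of freedom (GDF) of Ye (1998); see also Efron (2004). Zhang, Shen and Mumford (2012) carry this program to LMMs, including the selection of covariance structure. They state that, under regularity conditions, data perturbation estimates the GDF without asymptotic bias, and that the resulting penalty matches the best criterion of form (1) in Kullback-Leibler (KL) loss. Their conditions put no explicit restriction on the number of random effects relative to the number of clusters.

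Several results suggest that an unknown covariance obstructs model assessment. Letac and Massam (2020) show that one Gaussian observation does not identify the mixing distribution of its covariance: any rotation-invariant mixing distribution can be replaced by one on multiples of the identity. Dharamshi *et al.* (2024) show that one such observation cannot be split into independent informative parts. Eldan (2011) shows that covariance ranks $q$ and $q-1$ cannot be reliably distinguished from fewer than $q/3$ observations. His two data distributions are close but unequal, so many independent blocks would separate them. Gastpar *et al.* (2023) and Luo and Barber (2024) establish limits on risk estimation in overparameterized and black-box learning. These results do not determine the cost of choosing $\lambda$ in a Gaussian LMM.

In this article we find that cost for the choice between diagonal and unstructured covariance in the balanced model (2) below. When there are at least as many clusters as random effects in a block, asymptotic optimality is attainable as the number of blocks grows. With one more random effect per block it is unattainable by any method, once the number of replicates is large. We obtain matching upper and lower bounds, both for data-driven penalties and for arbitrary selection procedures.

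Section 2 describes the model and the risk ratios. Section 3 states the results. Section 4 gives the two examples behind the lower bounds, and Section 5 is a discussion. Proofs are in the Appendix.

## 2 Generalized Degrees of Freedom and the Cost of Adaptation

### 2.1 Model, loss and generalized degrees of freedom

Fix $m\ge4$ and $q\ge2$. Throughout, $c$, $C$ and $s_0$ are positive constants that depend only on $(m,q)$ and may change between occurrences. For cluster $i\le m$, block $r\le N$, effect $j\le q$ and replicate $k\le s$, let

$$Y_{irjk}=b_{irj}+\epsilon_{irjk},\qquad b_{ir}\sim N_q(0,\Psi_r),\quad \epsilon_{irjk}\sim N(0,1), \tag{2}$$

with all $b_{ir}$ and $\epsilon_{irjk}$ independent. The parameter $\xi=(\Psi_1,\dots,\Psi_N)$ ranges over $0\preceq\Psi_r\preceq I$. A candidate model declares each $\Psi_r$ diagonal or unstructured. It is fitted by maximum likelihood over positive semidefinite matrices of that form.

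Let $X_r$ be the $q\times m$ matrix with $(j,i)$ entry $s^{-1/2}\sum_kY_{irjk}$. Its columns are independent $N(0,\Sigma_r)$, where

$$\Sigma_r=I+s\Psi_r\in\mathcal S_s=\{\Sigma:I\preceq\Sigma\preceq(1+s)I\}.$$

The remaining contrasts are independent of the $X_r$ and have a known distribution. We drop $r$ when discussing one block.

Put $S=XX'/m$. The diagonal fit of $\Sigma$ is $D=\operatorname{diag}\{\max(S_{jj},1)\}$. The unstructured fit $U$ is obtained from $S$ by raising every eigenvalue below one to one. The KL loss of a model $M$ with fits $\hat\Sigma_r$ is

$$\mathscr L(M)=\frac m2\sum_{r}K(\Sigma_r,\hat\Sigma_r),\qquad K(\Sigma,V)=\operatorname{tr}(\Sigma V^{-1})-\log\det(\Sigma V^{-1})-q. \tag{3}$$

This is loss (3) of Zhang, Shen and Mumford (2012), with no additive term removed.

Let $\hat M(\lambda)$ minimize (1), for $\lambda\in[0,\infty]$, with ties resolved in favor of the diagonal fit. Put $t=\lambda q(q-1)/m$ and

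$$T=\operatorname{tr}(SD^{-1})+\log\det D-\operatorname{tr}(SU^{-1})-\log\det U. \tag{4}$$

In each block, $\hat M(\lambda)$ uses $V_t=U$ if $T>t$ and $V_t=D$ otherwise. Its block risk is $\rho_t(\Sigma)=EK(\Sigma,V_t)$. The GDF of a procedure $\hat M$, as defined by Zhang, Shen and Mumford, is here

$$\mathcal G(\hat M)=\frac m2\sum_rE\operatorname{tr}\{(\Sigma_r-S_r)\hat\Sigma_r^{-1}\}. \tag{5}$$

### 2.2 Worst-case risk ratios

For any selection procedure $\hat M$, possibly randomized, define

$$R(\hat M)=\sup_\xi\frac{E_\xi\mathscr L(\hat M)}{\inf_\lambda E_\xi\mathscr L(\hat M(\lambda))}. \tag{6}$$

This resembles the risk inflation of Foster and George (1994), with the best fixed penalty as the benchmark. Let $R_{\rm sel}(N,s)$ be the infimum of (6) over all procedures. Let $R_{\rm pen}(N,s)$ be the infimum over procedures $\hat M(\hat\lambda)$, where $\hat\lambda$ is any possibly randomized function of the data.

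The procedure that ignores the data and makes every block diagonal has ratio

$$R_{\rm diag}(s)=\sup_{\Sigma\in\mathcal S_s}\ \sup_t\ \rho_\infty(\Sigma)/\rho_t(\Sigma) \tag{7}$$

for every $N$. One inequality follows by summing over blocks, and the other by taking all blocks equal. We use (7) for noninteger $s$ as well.

## 3 Estimation of Generalized Degrees of Freedom and Limits of Adaptation

### 3.1 Estimation of the generalized degrees of freedom

**Theorem 1**—(estimability).

*(a) If $q\le m$ and $s$ is fixed, there are estimators $\hat{\mathcal G}(\lambda)$, each a sum of polynomials in the $S_r$, such that as $N\to\infty$,*

$$\sup_\xi E_\xi\sup_\lambda|\hat{\mathcal G}(\lambda)-\mathcal G(\hat M(\lambda))|=o(N).$$

*(b) Let $q>m$, $s\ge s_0$ and $N\ge1$, and let $M$ be the model with every block unstructured. Then $|\mathcal G(M)|\le CNs$, and every integrable estimator satisfies $\sup_\xi|E_\xi\hat{\mathcal G}-\mathcal G(M)|\ge cNs$.*

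Part (a) uses the familiar device of estimating a polynomial approximation without bias (Lepski, Nemirovski and Spokoiny 1999). Part (b) applies to data perturbation with any perturbation size.

### 3.2 Asymptotic optimality and its failure

**Theorem 2**—(asymptotic optimality). *Let $q\le m$ and let $s$ be fixed. Let $\hat\lambda$ minimize $-\ell_{\hat M(\lambda)}+\hat{\mathcal G}(\lambda)$, with $\hat{\mathcal G}$ from Theorem 1(a). As $N\to\infty$, $R(\hat M(\hat\lambda))\to1$, and $\mathscr L(\hat M(\hat\lambda))/\inf_\lambda\mathscr L(\hat M(\lambda))\to1$ in probability, uniformly in $\xi$.*

Failure to estimate a risk need not prevent locating its minimum. The next theorem shows that here it does.

**Theorem 3**—(data-driven penalties). *Let $q>m$. For $s\ge s_0$, we have $c\log s\le R_{\rm diag}(s)\le C\log s$. For each fixed $\varepsilon\in(0,1)$, as $s\to\infty$,*

$$\{1-o(1)\}R_{\rm diag}(s^{1-\varepsilon})\le\liminf_{N\to\infty}R_{\rm pen}(N,s)\le\limsup_{N\to\infty}R_{\rm pen}(N,s)\le R_{\rm diag}(s). \tag{8}$$

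*Moreover, for $s\ge s_0$,*

$$\liminf_{N\to\infty}\ \inf_{\hat\lambda}\ \sup_\xi P_\xi\Big\{\mathscr L(\hat M(\hat\lambda))\ge c\log s\cdot\inf_\lambda\mathscr L(\hat M(\lambda))\Big\}\ge\frac12. \tag{9}$$

By (8), $\liminf_NR_{\rm pen}(N,s)/\log s$ and $R_{\rm diag}(s)/\log s$ have the same upper limit and the same lower limit as $s\to\infty$. In this sense the data do not improve even the leading constant.

The failure is not caused by fluctuation of the loss. By Lemmas 1(c) and 2 below, every fixed penalty has risk at least $cN$, and the ratio of loss to risk is $1+O_P(s/\sqrt N)$ uniformly in $\lambda$ and $\xi$. Hence conditions (2) and (4) of Theorem 2 in Zhang, Shen and Mumford (2012) hold in probability. Their other two conditions concern the perturbation estimator. Now take $q=m+1$, and let $m$, $s$ and $N$ tend to infinity, each fast enough relative to the preceding ones. Along these designs, no estimator of the GDF delivers either conclusion of that theorem for all parameter sequences.

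### 3.3 Selection beyond information criteria

Let $x_1,\dots,x_m$ be the columns of $X$, and put

$$\mathrm{CV}=x_1'H_2^{-1}x_1+x_2'H_2^{-1}x_2,\qquad H_2=I+\sum_{i\ge3}x_ix_i'. \tag{10}$$

Let $\hat M_{\rm CV}$ make a block unstructured exactly when $\mathrm{CV}\le\sqrt{\log s}$.

**Theorem 4**—(arbitrary selection procedures). *If $q>m$ and $s\ge s_0$, then for every $N\ge1$,*

$$c\,\frac{\log s}{\log\log s}\le R_{\rm sel}(N,s)\le R(\hat M_{\rm CV})\le C\,\frac{\log s}{\log\log s}.$$

For large $N$, leaving the class (1) therefore gains a factor of order $\log\log s$ and no more.

## 4 Examples of Indistinguishable Priors

Call two finite signed measures on positive semidefinite matrices $\Phi$ of order $m+1$ *indistinguishable* if they give the same integral to $\exp\{-\operatorname{tr}(Z'\Phi Z)/2\}$ for every $(m+1)\times m$ matrix $Z$. Fix any $q\times(m+1)$ matrix $W$ and set $\Sigma=I+W\Phi W'$. Comparison of characteristic functions shows that indistinguishable priors give $X$ the same distribution.

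Write $|\cdot|$ for the Frobenius norm. Let $Q_{k,a}$ be the law of $BB'$, where $B$ is $(m+1)\times k$ with density proportional to $(1-|B|^2)^a$ on $|B|<1$.

One further law is needed. For $x>0$ and $v\in\mathbb R^{m-1}$, put $h=1-mx-x|v|^2$ and $\Omega=h^{1/2}(I+vv')^{-1/2}$. Give $(x,v)$ the density proportional to

$$x^{-1/2}h^{(m-1)/2}(\det\Omega)^{m+2}\quad\text{on }\{x>0,\ h>0\}. \tag{11}$$

Independently, let $B$ be uniform on the unit ball of $(m+1)\times(m-1)$ matrices. Let $Q_\circ$ be the law of $xI+B\Omega^2B'$.

**Proposition 1**—(exact indistinguishability). *There are indistinguishable pairs $(\nu_0,\nu_1)$ and $(\nu_2,\nu_3)$ of probability measures on $\{0\preceq\Phi\preceq I\}$ such that*

$$\nu_0\le CQ_{m,0},\quad \nu_1\ge cQ_{m+2,0};\qquad \nu_2\ge cQ_{m,m/2-1},\quad \nu_3\le CQ_\circ.$$

*Example 1 (hiding full rank).* The prior $\nu_0$ is concentrated on rank $m$, whereas $\nu_1$ gives positive probability to rank $m+1$, where the unstructured fit is much worse. For Theorem 3 we mix a few such blocks, with large values of $T$, into a majority that needs the unstructured fit. A penalty that serves the majority admits the minority too. This is harmless under $\nu_0$ and very costly under $\nu_1$.

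*Example 2 (hiding rank $m$).* A general procedure could treat those two groups separately, so Theorem 4 needs the opposite construction. A block of rank $m$ occasionally produces data that appear to have rank $m-1$, and its unstructured fit then has a large loss. Under $\nu_2$ such data contaminate a majority of true rank $m-1$. Under $\nu_3$ they occur equally often, but mostly come from matrices whose two smallest eigenvalues really are small. The repeated eigenvalue in $Q_\circ$ extends the scalar mixing distribution of Letac and Massam (2020) from one observation to $m$.

## 5 Discussion

In model (2), adaptation depends on the number of clusters relative to the size of a block. When $q>m$, more blocks cannot remove the obstruction, and the worst-case cost grows without bound with the number of replicates. An optimality theorem covering unstructured random effects must therefore exclude these designs, or restrict the true covariance by more than boundedness.

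The results are worst-case statements, and their constants are not uniform in $m$ and $q$. We have taken the mean and error variance to be known, and Theorem 1(a) supplies no rate. Theorems 3 and 4 concern maximum likelihood fits of selected models. They do not rule out better ratios for shrinkage estimators.

## Appendix

Write $L=\log s$. Let $\Sigma=O\operatorname{diag}(\sigma_1,\dots,\sigma_q)O'$, with $O$ orthogonal and $\sigma_1\ge\dots\ge\sigma_q\ge1$. Write $X=O\operatorname{diag}(\sigma_i^{1/2})G$, where $G$ has independent standard normal rows $g_1',\dots,g_q'$. Put

$$w=1+|G|^2,\quad H=I+XX',\quad J=\operatorname{tr}(\Sigma H^{-1}),\quad \Delta(V)=\sum_j\log V_{jj}-\log\det V.$$

Abbreviate $\Delta=\Delta(\Sigma)$, $K_D=K(\Sigma,D)$ and $K_U=K(\Sigma,U)$. For a prior $\pi$, put $\rho_t(\pi)=\int\rho_t\,d\pi$. Three lemmas precede the main proofs.

### Lemma 1

*(a) $K_D\ge\Delta$, $EK_D\le\Delta+C$, and $0\le\Delta\le(q-1)\log\sigma_1$.*

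*(b) $J/2-q\le K_U\le C(J+w)$. If $q>m$, then $J\ge\sigma_{m+1}$.*

*(c) $\rho_t(\Sigma)\ge c$ for all $t$.*

*(d) $|T-\Delta(H)|\le C$ and $T\le(q-1)\log(\sigma_1w)+C$. Also $P(T\le\Delta-y)\le Ce^{-y/q}$ for all $y$.*

### Proof of Lemma 1

The definitions give

$$U\preceq H\preceq(m+1)U,\qquad D_{jj}\le H_{jj}\le(m+1)D_{jj},\qquad H\preceq w\Sigma. \tag{12}$$

Let $\kappa(x)=x-1-\log x$. Then $K(\Sigma,V)$ is the sum of $\kappa$ over the eigenvalues of $\Sigma V^{-1}$.

(a) We have $K_D=\Delta+\sum_j\kappa(\Sigma_{jj}/D_{jj})$. Since $D_{jj}$ lies between $S_{jj}$ and $\Sigma_{jj}$, each summand has mean at most $E\kappa(m/\chi_m^2)<\infty$. The bounds on $\Delta$ follow from Hadamard's inequality, $\Sigma_{jj}\le\sigma_1$ and $\det\Sigma\ge\sigma_1$.

(b) Use (12) and $x/2-1\le\kappa(x)\le x+1/x$. If $q>m$, the span of the leading $m+1$ eigenvectors of $\Sigma$ contains a unit vector $y$ with $X'y=0$. Then $J\ge y'\Sigma y/y'Hy\ge\sigma_{m+1}$.

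(c) The event $S_{11}\ge2\Sigma_{11}$ has fixed positive probability. On it, both $\Sigma D^{-1}$ and $\Sigma U^{-1}$ have an eigenvalue at most $1/2$.

(d) The traces in (4) lie in $[0,q]$, so (12) gives the first claim. The last bound in (a), applied to $H$, gives the second. By (12) and the arithmetic-geometric mean inequality,

$$e^{(\Delta-T)/q}\le Cw\sum_j\Sigma_{jj}/(XX')_{jj}.$$

The right side has bounded mean by Hölder's inequality, because $E(\chi_m^2)^{-3/2}<\infty$. Markov's inequality gives the third claim. ∎

By (a) and (b), a rule that uses $U$ with probability $\delta(X)$ has block risk at most

$$C+C\,E(J\delta)+\Delta\,E(1-\delta). \tag{13}$$

### Lemma 2

*Let the pairs $(\Sigma_r,X_r)$ be independent, with $\Sigma_r\in\mathcal S_s$ fixed or random. Let $f_{r,t}$ be the value in block $r$ of either $K(\Sigma,V_t)$ or $\operatorname{tr}(SV_t^{-1})+\log\det V_t$. Then*

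$$E\sup_t\Big|\sum_r(f_{r,t}-Ef_{r,t})\Big|\le Cs\sqrt N.$$

### Proof of Lemma 2

Write $f_{r,t}=a_r+b_r1(T_r>t)$, where $|a_r|,|b_r|\le Csw_r$. Symmetrize with independent random signs. Given the pairs, the signed sums of $b_r$ over $\{r:T_r>t\}$ are partial sums in one fixed order. Doob's $L^2$ inequality gives the bound. ∎

### Lemma 3

*Let $q>m$. For all $t$:*

*(a) $EJ\le C(\sigma_m\sigma_{m+1})^{1/2}\log(2\sigma_{m-1})$;*

*(b) $E\{J1(T>t)\}\le C\sigma_2\{\sigma_1^qe^{-t}/(\sigma_1\cdots\sigma_{m-1}\sigma_{m+1})\}^{4/5}$;*

*(c) $\rho_t(\Sigma)\ge c\min(\Delta,\log\sigma_{m-1})$.*

### Proof of Lemma 3

Let $A_i=I_m+\sum_{l\ne i}\sigma_lg_lg_l'$. The Woodbury and Sherman-Morrison formulas give

$$J=\sum_{i=1}^q\zeta_i,\qquad \zeta_i=(\sigma_i^{-1}+g_i'A_i^{-1}g_i)^{-1}\le\sigma_i. \tag{14}$$

Let $a_1\le\dots\le a_m$ be the eigenvalues of $A_i$. Given $A_i$, we have $g_i'A_i^{-1}g_i=\sum_kz_k^2/a_k$ with independent standard normal $z_k$. Restricting $A_i$ to the orthogonal complement of $\{g_l:l\le m+1-k,\ l\ne i\}$ shows that

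$$a_k\le\sigma_{m+2-k}\,w\qquad(i\le m+1-k). \tag{15}$$

We also use the expansion over sets $\mathcal I$ of rows,

$$\det H=\sum_{|\mathcal I|\le m}\det(G_{\mathcal I}G_{\mathcal I}')\prod_{l\in\mathcal I}\sigma_l=\sigma_i\det(A_i)/\zeta_i. \tag{16}$$

The same sum restricted to $i\notin\mathcal I$ equals $\det A_i$.

(a) For $i>m$, $\zeta_i\le\sigma_{m+1}$. For $i=m$, integration over $z_1$ gives $E(\zeta_m\mid A_m)\le C(\sigma_ma_1)^{1/2}$. For $i<m$, put $y=\sigma_i^{-1}+z_3^2/a_3$. The density of $z_1^2/a_1+z_2^2/a_2$ is at most $(a_1a_2)^{1/2}/2$, so

$$E(\zeta_i\mid A_i,z_3)\le1+(a_1a_2)^{1/2}\log(1+1/y).$$

Here $1/y\le\sigma_{m-1}$ if $i=m-1$, and $1/y\le\sigma_{m-1}w/z_3^2$ if $i\le m-2$. Apply (15) to $a_1$ and $a_2$, and take expectations.

(b) By (14), $J\le C\sigma_2w/|g_1|^2$. By (16), $\det H\ge\sigma_1\cdots\sigma_{m-1}\sigma_{m+1}\Pi$, where

$$\Pi=\det(g_1,\dots,g_{m-1},g_m)^2+\det(g_1,\dots,g_{m-1},g_{m+1})^2.$$

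Gram-Schmidt orthogonalization expresses $\Pi$ as a product of independent chi-square variables with degrees of freedom $m,m-1,\dots,2$ and $2$. The first factor is $|g_1|^2$. Since $m\ge4$, the variable $|g_1|^{-2}\Pi^{-4/5}$ has a finite moment of order $11/10$. Now use $1(T>t)\le e^{4(T-t)/5}$, the bound $e^T\le C(\sigma_1w)^q/\det H$, and Hölder's inequality.

(c) If $P(T\le t)\ge1/2$, then $\rho_t\ge\Delta/2$. Suppose instead that $P(T>t)>1/2$. Lemma 1(b,c) gives

$$1+\sigma_{m+1}+E\{J1(T>t)\}\le C\rho_t. \tag{17}$$

Put $T_0=\sum_j\log\Sigma_{jj}-\sum_{l\le m}\log\sigma_l$. By (12) and (16),

$$T-T_0\le C+q\log w-\log\det(g_1,\dots,g_m)^2.$$

The law of the right side does not depend on $\Sigma$, so $t\le T_0+C$.

Let $P_0$ project onto the span of $g_1,\dots,g_{m-2}$, and put $z=|(I-P_0)g_{m-1}|^2\sim\chi_2^2$. Let $y_j$ be the component of the $j$th row of $X$ along $g_1/|g_1|$. Then $y_j/\Sigma_{jj}^{1/2}=a|g_1|+(1-a^2)^{1/2}z_0$ for a constant $a\in[-1,1]$ and a standard normal $z_0$ independent of $g_1$. Its density is bounded uniformly in $a$. For suitable constants, the following event $\mathcal E$ therefore has probability at least $1/2$:

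$$|g_l|\le C\ \ (l\ne m-1),\quad |P_0g_{m-1}|\le C,\quad \sum_{l\le m-2}g_lg_l'\succeq cP_0,\quad y_j^2\ge c\Sigma_{jj}\ \ (j\le q).$$

It involves $g_{m-1}$ only through $P_0g_{m-1}$, so it is independent of $z$.

Write $\zeta=\zeta_{m-1}$. On $\mathcal E$ we have $A_{m-1}\succeq I+c\sigma_{m-1}P_0$, so $\zeta\ge(z+C/\sigma_{m-1})^{-1}$. Hence

$$E(\zeta1_{\mathcal E})\ge c\log\sigma_{m-1}-C.$$

On $\mathcal E$ we also have $H_{jj}\ge c\Sigma_{jj}$ and, by (16), $\det H\le C\sigma_1\cdots\sigma_{m+1}/\zeta$. Thus $T\ge T_0+\log(\zeta/\sigma_{m+1})-C$, and $T\le t$ forces $\zeta\le C\sigma_{m+1}$. It follows that $\zeta1_{\mathcal E}\le C\sigma_{m+1}+J1(T>t)$. Taking expectations and using (17) gives $\log\sigma_{m-1}\le C\rho_t$. ∎

### Proof of Proposition 1

*Reduction to corners.* Any $(m+1)\times m$ matrix can be rotated so that its last row vanishes. Two orthogonally invariant signed measures are therefore indistinguishable whenever they induce the same measure on the upper left $m\times m$ corner $\Gamma$ of $\Phi$.

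Suppose a probability measure $Q$ is indistinguishable from $\mu=\mu_+-\mu_-$, where $|\mu|\le CQ'$ for a probability measure $Q'$. Then $Q+\mu_-$ and $\mu_+$ are indistinguishable and have the same mass, which lies in $[1,C]$. After normalization, the first is at least $cQ$ and the second is at most $CQ'$. It suffices to find such a $\mu$ for

$$(Q,Q')=(Q_{m+2,0},Q_{m,0})\quad\text{and}\quad(Q,Q')=(Q_{m,m/2-1},Q_\circ).$$

*Polynomial weights.* Let $B$ be uniform on the unit ball of $(m+1)\times k$ matrices. Let $B_1$ consist of its first $m$ rows, and put $A=B_1'B_1$. We claim that for every polynomial $p$ there is a polynomial $\tilde p$ with

$$E\{\tilde p(B'B)\mid B_1\}=p(A). \tag{18}$$

Put $y=1-\operatorname{tr}A$. The last row of $B$ is $y^{1/2}b'$, where $b$ is uniform on the unit ball and independent of $B_1$. So $B'B=A+ybb'$ and $1-|B|^2=y(1-|b|^2)$. For a monomial $p$ and an integer $j\ge0$,

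$$E\{p(B'B)(1-|B|^2)^j\mid B_1\}$$

is a positive multiple of $p(A)y^j$ plus a combination of terms $p_1(A)y^{j_1}$ with $\deg p_1<\deg p$. Induction on $\deg p$, simultaneously for all $j$, proves (18). The weight $\tilde p(B'B)$ is bounded and is unchanged by left rotations of $B$.

*First pair.* We use two standard Jacobians (Muirhead 1982, Chapters 2 and 3). For $n\ge k$, Lebesgue measure on $n\times k$ matrices $Z$ induces a density proportional to $\det(Z'Z)^{(n-k-1)/2}$ on $Z'Z$. Passing from an invariant density on symmetric matrices to ordered eigenvalues $\gamma_i$ contributes the factor $\prod_{i<j}(\gamma_i-\gamma_j)$.

For $k\ge m$, the corner under $Q_{k,a}$ thus has density proportional to

$$(\det\Gamma)^{(k-m-1)/2}(1-\operatorname{tr}\Gamma)_+^{a+k/2}. \tag{19}$$

The ratio of the corner densities of $Q_{m+2,0}$ and $Q_{m,0}$ is a constant times $\det\Gamma\,(1-\operatorname{tr}\Gamma)$. For $k=m$ and $\Gamma=B_1B_1'$, this is a polynomial $p(A)$. Weighting the law of $B$ by $\tilde p(B'B)$ and mapping to $BB'$ gives $\mu$.

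*Second pair.* Under $Q_{m,m/2-1}$, write the eigenvalues of $\Gamma$ as $x+y_1>\dots>x+y_{m-1}>x$. By (19), their density is proportional to

$$x^{-1/2}\prod_{i<j}(y_i-y_j)\prod_i\frac{y_i}{(y_i+x)^{1/2}}\ \Big(1-mx-\sum_iy_i\Big)_+^{m-1}.$$

Consequently $\Gamma$ has the law of $xI+B_0B_0'$, where $B_0$ is $m\times(m-1)$ and, with $A_0=B_0'B_0$, the pair $(x,B_0)$ has density proportional to

$$x^{-1/2}\det A_0\ \det(A_0+xI)^{-1/2}\,(1-mx-\operatorname{tr}A_0)_+^{m-1}.$$

Indeed, both matrices are orthogonally invariant and have the same eigenvalue density.

For positive definite $V$, the integral $\int_{\mathbb R^{m-1}}(y-v'Vv)_+^{(m-1)/2}dv$ is a constant times $(\det V)^{-1/2}y_+^{m-1}$. Taking $V=A_0+xI$ shows that the last density is a marginal of the density of $(x,v,B_0)$ proportional to

$$x^{-1/2}\det A_0\ \big[h-\operatorname{tr}\{A_0(I+vv')\}\big]_+^{(m-1)/2}.$$

Substitute $B_0=B_1\Omega$, with Jacobian $(\det\Omega)^m$. The density factorizes into (11) and

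$$\det(B_1'B_1)(1-|B_1|^2)_+^{(m-1)/2}.$$

This factor is a polynomial in $B_1'B_1$ times the density of the first $m$ rows of a uniform $B$ with $k=m-1$. Also $xI+B_1\Omega^2B_1'$ is the corner of $xI+B\Omega^2B'$. Inserting the weight from (18) into the construction of $Q_\circ$ gives $\mu$. ∎

### Embedding the priors

Let $q>m$ and $1\le u\le s/2$. Choose $W$ of size $q\times(m+1)$ with orthogonal columns. The first is $\{s/(2q)\}^{1/2}\mathbf 1$, and the others have squared length $u$. Put $\Sigma(\Phi)=I+W\Phi W'$. We identify a prior on $\Phi$ with its image under this map.

If $0\preceq\Phi\preceq2I$ and $\operatorname{rank}\Phi\le k$, then

$$\Sigma(\Phi)\in\mathcal S_s,\quad \sigma_2\le1+2u,\quad \sigma_l=1\ \ (l>k),\quad \sigma_{m+1}\ge1+u\lambda_{\min}(\Phi). \tag{20}$$

Suppose also that $\Phi_{11}\ge c$ and that $u$ is a fixed power of $L$. For large $s$, the triangle inequality gives $\Sigma_{jj}^{1/2}\ge\{\Phi_{11}s/(2q)\}^{1/2}-(2u)^{1/2}\ge cs^{1/2}$. Hence

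$$\Delta\ge(q-1)L-(k-1)\log u-C. \tag{21}$$

### Proof of Theorem 1

(a) Put $\gamma_t(\Sigma)=E\operatorname{tr}\{(\Sigma-S)V_t^{-1}\}$, and let $p_\Sigma$ be the density of $X$. Since $V_t\succeq I$,

$$|\gamma_t(\Sigma)-\gamma_t(\tilde\Sigma)|\le C\int|(\Sigma-S)p_\Sigma-(\tilde\Sigma-S)p_{\tilde\Sigma}|.$$

The family $\{\gamma_t\}$ is thus bounded and equicontinuous on the compact set $\mathcal S_s$. Given $\varepsilon>0$, the Arzelà-Ascoli and Weierstrass theorems provide finitely many polynomials such that every $\gamma_t$ is uniformly within $\varepsilon$ of one of them.

By the Gaussian moment formula, $f\mapsto E_\Sigma f(S)$ maps the polynomials of degree at most $n$ on symmetric matrices into themselves. When $m\ge q$, $S$ has a positive Wishart density on the positive definite cone. Uniqueness of Laplace transforms then makes the map injective, and hence bijective.

We may therefore choose $f_t$ from a finite set of polynomials so that $|E_\Sigma f_t(S)-\gamma_t(\Sigma)|\le\varepsilon$ on $\mathcal S_s$. The estimator $\hat{\mathcal G}(\lambda)=(m/2)\sum_rf_t(S_r)$ has expected maximal error at most $m\varepsilon N/2+O(\sqrt N)$, uniformly in $\xi$. Let $\varepsilon$ decrease to zero sufficiently slowly with $N$.

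(b) By (12), $E\operatorname{tr}\{(\Sigma-S)U^{-1}\}$ lies between $EJ-q$ and $(m+1)EJ$. Also $J\le q(1+s)$, which gives the bound on $|\mathcal G(M)|$.

Take $u=s/2$. By (20) and Lemmas 3(a) and 1(b), the average of $EJ$ is at most $C\sqrt s\log s$ under $\nu_0$ and at least $cs$ under $\nu_1$. With independent blocks, the two prior means of $\mathcal G(M)$ differ by at least $cNs$. The two prior means of $E_\xi\hat{\mathcal G}$ coincide, which proves the claim. Fubini's theorem applies because every $p_\Sigma$ is bounded by a fixed multiple of $p_{(1+s)I}$. ∎

### Proof of Theorem 2

The criterion takes finitely many values, so a minimizer exists. By (3) and (5), $E(-\ell_{\hat M(\lambda)})+\mathcal G(\hat M(\lambda))$ equals the risk of $\hat M(\lambda)$ plus a term free of $\lambda$. By Theorem 1(a) and Lemma 2, the criterion and the loss therefore differ by a term free of $\lambda$ and an error whose supremum over $\lambda$ has mean $o(N)$. Hence

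$$\sup_\xi E_\xi\{\mathscr L(\hat M(\hat\lambda))-\inf_\lambda\mathscr L(\hat M(\lambda))\}=o(N).$$

By Lemma 2, the minimal loss is within $O(\sqrt N)$ of the minimal risk in $L^1$. By Lemma 1(c), the minimal risk is at least $cN$. Both conclusions follow. ∎

### Proof of Theorem 3

Lemma 1(a,c) gives $R_{\rm diag}(s)\le CL$. For $\Sigma=I+s\mathbf 1\mathbf 1'/q$, we have $\rho_\infty\ge\Delta\ge(q-1)L-C$. For the same $\Sigma$, (13) and Lemmas 3(a) and 1(d) give $\rho_0\le C+C\Delta e^{-\Delta/q}\le C$. Thus $R_{\rm diag}(s)\ge cL$. The upper bound in (8) follows by taking $\hat\lambda=\infty$.

For the lower bound, put $s'=s^{1-\varepsilon}$. Choose $\Sigma_*\in\mathcal S_{s'}$ and $t_*$ such that

$$\rho_\infty(\Sigma_*)/\rho_{t_*}(\Sigma_*)\ge R_{\rm diag}(s')-1.$$

Then $\rho_\infty(\Sigma_*)\to\infty$ as $s\to\infty$, so $\Delta(\Sigma_*)/\rho_\infty(\Sigma_*)\to1$. Set

$$u=L^8,\qquad \eta=L^{-5},\qquad t_0=(1-\varepsilon/2)(q-1)L.$$

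For $a=0,1$, let $\pi_a$ put mass $1-\eta$ at $\Sigma_*$ and distribute the remaining mass as $\nu_a$.

At $\Sigma_*$, the upper bound on $T$ in Lemma 1(d) gives $P(T>t_0)\to0$. By (13), (20) and Lemma 3(a), $\eta\rho_t(\nu_0)\le C\eta(L+\sqrt u\log u)\to0$ uniformly in $t$. Using Lemma 1(c), we obtain

$$\inf_{t>t_0}\rho_t(\pi_0)\ge\{1-o(1)\}R_{\rm diag}(s')\,\rho_{t_*}(\pi_0). \tag{22}$$

Under $\nu_1$, the event $\Phi\succeq cI$ has probability at least $c$. For such $\Phi$, (20) and Lemma 1(b) give $K_U\ge cu$, while (21) and Lemma 1(d) give $P(T>t_0)\to1$. Hence

$$\inf_{t\le t_0}\rho_t(\pi_1)\ge c\eta u=cL^3\ge cL^2\rho_\infty(\pi_1). \tag{23}$$

Draw the blocks independently from $\pi_0$ or from $\pi_1$. Consider any data-driven threshold $\hat t$, with ratio $R$ in (6). The probability $p=P(\hat t\le t_0)$ is the same under both priors. Averaging the risk inequality in (6) over $\xi$ and applying Lemma 2 gives, for every fixed $t$,

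$$E\rho_{\hat t}(\pi_a)\le R\,\rho_t(\pi_a)+Cs/\sqrt N.$$

By (22) and (23),

$$R\ge\max\big[cpL^2,\ (1-p)\{1-o(1)\}R_{\rm diag}(s')\big]-Cs/\sqrt N.$$

If $p\ge L^{-1/2}$, the first term exceeds $R_{\rm diag}(s')$ for large $s$. Otherwise the second is $\{1-o(1)\}R_{\rm diag}(s')$. This proves (8).

For (9), take $\varepsilon=1/2$. Use $\pi_1$ if $p\ge1/2$ and $\pi_0$ otherwise. With probability at least $1/2$, $\rho_{\hat t}(\pi_a)\ge cL\inf_t\rho_t(\pi_a)$. Lemmas 2 and 1(c) transfer this inequality to the losses, with a smaller $c$, outside an event of probability $O(s/\sqrt N)$. Finally, a supremum over $\xi$ is at least the prior average. ∎

### Proof of Theorem 4

*Upper bound.* Put $J_2=\operatorname{tr}(\Sigma H_2^{-1})\ge J$. Given $H_2$, the statistic (10) is at least $J_2/q$ times a $\chi_2^2$ variable. Thus $P(\mathrm{CV}\le\sqrt L\mid H_2)\le q\sqrt L/(2J_2)$, and

$$E\{J1(\mathrm{CV}\le\sqrt L)\}\le q\sqrt L/2.$$

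By (13), the block risk of $\hat M_{\rm CV}$ is at most $C\sqrt L+\Delta P(\mathrm{CV}>\sqrt L)$.

Apply (14) and (15) with $m-2$ columns. Each term of $J_2$ is at most $\sigma_{m-1}$ or at most $\sigma_{m-1}w/z_1^2$. Since $E(\mathrm{CV}\mid H_2)=2J_2$, it follows that $E\,\mathrm{CV}^{1/3}\le C\sigma_{m-1}^{1/3}$.

If $\sigma_{m-1}\le L^{1/4}$, Markov's inequality bounds the block risk by $CL^{11/12}$. If $\sigma_{m-1}>L^{1/4}$, then Lemma 3(c) and $\Delta\le CL$ give $\Delta\le C(L/\log L)\rho_t$. In both cases, by Lemma 1(c), the block risk is at most $C(L/\log L)\rho_t(\Sigma)$ for every $t$. Summing over blocks proves the upper bound.

*Priors for the lower bound.* Set

$$u=L^{10(q+2)},\qquad \eta=u^{-2/5}L^{-q},\qquad t_1=(q-1)L-(m-2)\log u-q\log L.$$

Let $Q$ be $Q_{m,m/2-1}$ conditioned on $\Gamma\succeq c_0I$, where $c_0>0$ gives this event probability at least $1/2$. Then $\nu_2\ge cQ$.

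For $\Phi\sim Q$, take the lower triangular factorization $\Phi=BB'$ with $B$ of size $(m+1)\times m$. Let $\beta_1,\dots,\beta_m$ be the columns of $WB$. Their Gram matrix is at least $c_0uI$, and $|\beta_m|^2\le u$.

Let $\alpha$ be independent and uniform on the unit ball of $\mathbb R^{m-1}$. Put $\gamma_l=\beta_l+\alpha_l\beta_m$, and let $\pi_*$ be the law of $I+\sum_{l<m}\gamma_l\gamma_l'$. This matrix is $\Sigma(\Phi_*)$ for some $\Phi_*\preceq2I$ of rank $m-1$ with $(\Phi_*)_{11}\ge c_0$. Define

$$\pi_a=(1-\eta)\pi_*+\eta\nu_a\qquad(a=2,3).$$

These priors give $X$ the same distribution.

*Risk of the best fixed penalty.* We show that

$$\rho_\infty(\pi_2)\le CL,\qquad \rho_{t_1}(\pi_3)\le C\log L. \tag{24}$$

The first bound is Lemma 1(a). Under $\pi_*$, Lemma 3(a) gives $EJ\le C\log u$. Also (21) and Lemma 1(d) give $P(T\le t_1)\le C/L$. By (13), $\rho_{t_1}(\pi_*)\le C\log L$.

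Next consider $\Phi=xI+B\Omega^2B'\sim Q_\circ$, where $B$ now has $m-1$ columns. The nonzero eigenvalues of $W\Phi W'$ are those of $\Lambda\Phi\Lambda$, where $\Lambda=(W'W)^{1/2}$ is diagonal. The kernel of $B'$ has dimension at least two, so it contains a unit vector with first coordinate zero. With (20), this gives $\sigma_{m+1}=1+ux$. Summing the principal minors of $\Lambda\Phi\Lambda$ of order $m-1$ that contain index 1 gives

$$\sigma_1\cdots\sigma_{m-1}\ge csu^{m-2}d,\qquad d=(\det\Omega)^2\sum_{\mathcal I\ni1,\ |\mathcal I|=m-1}\det(B_{\mathcal I})^2.$$

Lemma 3(a,b) now yields

$$E\{J1(T>t_1)\}\le C\min\big[\{u(1+ux)\}^{1/2}\log u,\ L^qu^{1/5}(xd)^{-4/5}\big]. \tag{25}$$

The density of $B$ is bounded by a constant times the standard Gaussian density. For Gaussian $B$, rotate its first row onto a coordinate axis and apply the Cauchy-Binet formula. The sum in $d$ becomes a product of independent chi-square variables with degrees of freedom $m-1$ and $m,m-1,\dots,3$. Its moment of order $-4/5$ is finite.

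Further, $\det\Omega\le(1+|v|^2)^{-1/2}$ and $m+2-8/5>m-1$. Integrating (11) over $v$ thus shows that the density of $x$, with or without the weight $d^{-4/5}$, is at most $Cx^{-1/2}$.

Use the first bound in (25) for $x\le u^{-2/3}$ and the second otherwise. The $Q_\circ$ average of (25) is at most

$$Cu^{1/3}\log u+CL^qu^{1/5}\int_{u^{-2/3}}^1x^{-13/10}dx\le CL^qu^{2/5}.$$

Since $\nu_3\le CQ_\circ$, (13) gives $\eta\rho_{t_1}(\nu_3)\le C$. This proves (24).

*Risk of an arbitrary procedure.* Draw the blocks independently from $\pi_a$. For a procedure $\hat M$, put

$$\delta(X)=N^{-1}\sum_rP(\hat M\text{ makes block }r\text{ unstructured}\mid X_r=X).$$

All other data are independent of $(\Sigma_r,X_r)$ and have the same law for $a=2,3$. So $\delta$ does not depend on $a$, and the average block risk is

$$\rho_\delta(\pi_a)=E_{\pi_a}\{K_U\delta+K_D(1-\delta)\}.$$

Let $F=(f_1,\dots,f_{m-1})$ be $m\times(m-1)$, and let $Z$ be $q\times m$. Define

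$$\mathcal X(F,\alpha,Z)=\sum_{l<m}\gamma_lf_l'+Z,\qquad \mathcal A=\{I\preceq F'F\preceq2I,\ |\alpha|\le1,\ |Z|\le1\}.$$

Let $\bar\delta$ be the mean of $\delta(\mathcal X)$ when $\Phi\sim Q$ and, independently, $(F,\alpha,Z)$ is uniform on $\mathcal A$.

Under $\pi_*$ we can write $X=\mathcal X(F,\alpha,Z)$ with $F$ and $Z$ standard Gaussian. The density of $(F,\alpha,Z)$ is at least $c$ on $\mathcal A$, and $K_D\ge cL$ by (21). Hence

$$\rho_\delta(\pi_3)\ge cL(1-\bar\delta). \tag{26}$$

Under $Q$ we can write $X=\sum_{l\le m}\beta_lf_l'+Z_0$, with independent standard Gaussian $f_l$ and $Z_0$. Decompose $f_m=F\alpha+ze$, where $e$ is a unit normal to the columns of $F$. Given $F$, the variables $\alpha\sim N(0,(F'F)^{-1})$ and $z\sim N(0,1)$ are independent. Then

$$X=\mathcal X(F,\alpha,Z),\qquad Z=Z_0+z\beta_me'.$$

On $\mathcal A\times\{|z|\le u^{-1/2}\}$ the shift $z\beta_me'$ has norm at most one. Given $\Phi$, the density of $(F,\alpha,Z,z)$ is therefore at least $c$ on this set.

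By the bound on the Gram matrix, on this set there is a vector $y$ with

$$y'\beta_m=1,\qquad y'\beta_l=-\alpha_l\ \ (l<m),\qquad |y|^2\le2/(c_0u).$$

It satisfies $y'X=y'Z$, so $y'Hy\le2|y|^2$, whereas $y'\Sigma y\ge1$. Thus $J\ge cu$, and $K_U\ge cu$ for large $s$. Integration over $z$ gives

$$\rho_\delta(\pi_2)\ge c\eta\,u\,u^{-1/2}\bar\delta=cL^2\bar\delta. \tag{27}$$

Averaging the risk inequality in (6) gives $\rho_\delta(\pi_a)\le R(\hat M)\rho_t(\pi_a)$ for every $t$. By (24), (26) and (27),

$$R(\hat M)\ge c\max\Big\{\bar\delta L,\ (1-\bar\delta)\frac{L}{\log L}\Big\}\ge\frac{cL}{2\log L}.\qquad∎$$

## References

Akaike H. Information theory and an extension of the maximum likelihood principle. Second International Symposium on Information Theory. 1973:267–281.

Dharamshi A, Neufeld A, Gao LL, Bien J, Witten D. Decomposing Gaussians with unknown covariance. 2024; arXiv:2409.11497.

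Efron B. The estimation of prediction error: covariance penalties and cross-validation. Journal of the American Statistical Association. 2004; 99:619–642.

Eldan R. An efficiency upper bound for inverse covariance estimation. 2011; arXiv:1112.0669.

Foster DP, George EI. The risk inflation criterion for multiple regression. The Annals of Statistics. 1994; 22:1947–1975.

Gastpar M, Nachum I, Shafer J, Weinberger T. Fantastic generalization measures are nowhere to be found. 2023; arXiv:2309.13658.

Greven S, Kneib T. On the behaviour of marginal and conditional AIC in linear mixed models. Biometrika. 2010; 97:773–789.

Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields. 1999; 113:221–253.

Letac G, Massam H. Gaussian approximation of Gaussian scale mixtures. Kybernetika. 2020; 56. arXiv:1810.02036.

Luo Y, Barber RF. The limits of assumption-free tests for algorithm performance. 2024; arXiv:2402.07388.

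Muirhead RJ. Aspects of Multivariate Statistical Theory. Wiley; New York: 1982.

Müller S, Scealy JL, Welsh AH. Model selection in linear mixed models. Statistical Science. 2013; 28:135–167.

Schwarz G. Estimating the dimension of a model. The Annals of Statistics. 1978; 6:461–464.

Shen X, Ye J. Adaptive model selection. Journal of the American Statistical Association. 2002; 97:210–221.

Ye J. On measuring and correcting the effects of data mining and model selection. Journal of the American Statistical Association. 1998; 93:120–131.

Zhang B, Shen X, Mumford SL. Generalized degrees of freedom and adaptive model selection in linear mixed-effects models. Computational Statistics and Data Analysis. 2012; 56:574–586.
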